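# Hysteresis and a Second Dimension: Amplitude-Uniform Relative Accuracy from Noisy Modulo Samples of Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo sampling is called unlimited because, without noise, one sampling rate serves inputs of every amplitude. The standard guarantees under noise lose this property. We determine when it can be restored in the sense of mean square error relative to the input power. The input is a stationary Gaussian field with flat spectrum on a cube, folds are instantaneous, and white Gaussian noise of any fixed positive variance is added after folding. We prove that the optimal relative error tends to zero with the sampling period, uniformly over all amplitudes above the threshold, if and only if the encoder has hysteresis and the dimension is at least two. With three scan directions, a decoder based on linear programming, given the amplitude, achieves an error polynomially small in the sampling period. No decoder achieves faster than polynomial decay. For the ideal modulo, the relative error at any fixed sampling rate tends to one as the amplitude grows.

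## 1. Introduction

A conventional analog-to-digital converter must be matched to the size of its input. A modulo converter avoids this requirement by resetting its output whenever a threshold $\pm\lambda$ is reached. The aim is a single device, with a single sampling rate, that works however large the input turns out to be. This paper asks whether that aim survives measurement noise.

### 1.1 Unlimited sensing under noise

For exact samples of bandlimited signals, Bhandari, Krahmer and Raskar [2] proved that an amplitude-independent rate suffices. For finite-energy signals, any rate above Nyquist does [3].

With noise, the amplitude enters the conditions. This happens for finite differences [2], for linear prediction [4], and for denoising followed by unwrapping [5]. Romero and Shafkulovska [6] showed that equispaced folded sampling has no continuous inverse on the Paley–Wiener space, and that an a priori energy bound restores stability.

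Physical converters exhibit *hysteresis*: after a fold, the output does not land on the opposite threshold. Hysteresis separates the folds [7], and identifiability has been studied for general fold transitions [8]. Florescu and Bhandari [1] extended the model to $D$ dimensions and averaged across the additional dimensions to handle Gaussian noise. Their conditions make every sampling period inversely proportional to $\|f\|_\infty$, so the sampling density grows like $\|f\|_\infty^D$.

**Motivation.** The work [1] proposes that hysteresis and multi-dimensional structure together provide a robustness that the ideal modulo lacks. Its evidence is a comparison between two particular decoders. We ask whether there is a task that this combination accomplishes and that no decoder can accomplish when either ingredient is removed.

Amplitude-uniform recovery is such a task. A hysteretic output sits in the upper part of its range while the input rises, and in the lower part while it falls. It therefore records the sign of a derivative, which does not depend on scale. We show that this sign is enough for reconstruction exactly when $D\ge2$, and that at very large amplitude the samples can do no better than the signs.

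**Related work on zero crossings.** Logan [9] proved uniqueness from zero crossings for certain one-dimensional bandpass signals. Curtis, Shitz and Oppenheim [10] gave conditions under which zero crossings determine a two-dimensional bandlimited signal up to scale. The sensitivity of such reconstructions is discussed in [11]. We need a version for stationary fields that also fixes the scale and the constants of integration, and we prove it here.

Three ideas in our proofs come from elsewhere. The vanishing-order argument is modelled on the classical rigidity of subvarieties with positive normal bundle [12]. The dimension count uses the standard trace on stationary random operators [13]. The normalization in our linear program follows Plan and Vershynin [14].

**Contributions.** For the Gaussian model of Section 2, we prove the following.

- **C1)** With any nonzero hysteresis and $D\ge2$, every relative accuracy is attained at a sampling rate independent of the amplitude, at any fixed noise level (Theorem 1).
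- **C2)** With three scan directions, an explicit decoder that is given the amplitude has relative error $O(T^\alpha)$, uniformly in the amplitude (Theorem 2).
- **C3)** Without hysteresis, or with $D=1$, no decoder has the property in C1 (Theorem 3(a),(b)).
- **C4)** In every case the amplitude-uniform error decays at most polynomially in $T$ (Theorem 3(c)).

These results concern relative error rather than exact unfolding. By C4 this is unavoidable, since at a fixed rate the absolute error must grow in proportion to the amplitude. We claim no convergence rate for a single scan, and no worst-case guarantee over deterministic inputs.

**Notation.** We write $\mathbb B=[-\pi,\pi]^D$ and $\operatorname{sinc}x=\prod_d\frac{\sin\pi x_d}{\pi x_d}$. The coordinate vectors are $e_d$, and $\{t\}$ is the fractional part of $t$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$, in nats. We put $\operatorname{mmse}(X\mid Y)=\mathbb E\operatorname{Var}(X\mid Y)$. Unless stated otherwise, constants $c,C>0$ depend only on $D,\lambda,h,\sigma$, and exponents $K,K_1,\dots$ are absolute constants.

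## 2. Modulo acquisition

### 2.1 The operator

**Definition 1 (Modulo-hysteresis).** Let $0<h<2\lambda$ be the fold height. For a continuous input $\phi(t)$, the output $z(t)\in(-\lambda,\lambda)$ is right-continuous, and $\phi-z$ is piecewise constant with values in $h\mathbb Z$. The output jumps by $\mp h$ when its left limit reaches $\pm\lambda$, and has no other jumps. For $h=2\lambda$, the output is the ideal centered modulo of $\phi$.

Thus hysteresis is present exactly when $h<2\lambda$. The parameter called $h$ in [7, 8] is our $2\lambda-h$. Put
$$\beta=\lambda-h/2,\qquad w(t)=h\left(\{t/h\}-\tfrac12\right).$$
The function $w$ is a periodic sawtooth with mean zero.

Suppose that $\phi$ increases on $[t_0,t]$ and gains at least $2\lambda$ there. A fold at $+\lambda$ has then occurred, so $z(t)\in[\lambda-h,\lambda)$, whatever the state at $t_0$. The decreasing case is symmetric. Writing $s=\pm1$ for the direction of travel, we obtain
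$$z(t)=s\beta+w(\phi(t)-s\lambda),\tag{1}$$
except possibly at a folding instant. For the ideal modulo, $\beta=0$ and (1) always holds, with either value of $s$.

A *scan* of $f:\mathbb R^D\to\mathbb R$ in direction $\theta$ applies Definition 1 along each line parallel to $\theta$. Its output is denoted $z_\theta$. For $\theta=e_1$, this is the folding rule of [1, Definition 2] with each band reduced to one line. That is the relevant case here, because the band width allowed by the recovery theorems of [1] is $O(h/\|f\|_\infty)$, which eventually falls below any fixed lattice spacing.

### 2.2 Problem formulation

The input is $f=AF$, where $A\ge\lambda$ and
$$F(x)=\sum_{m\in\mathbb Z^D}\xi_m\operatorname{sinc}(x-m),\qquad \xi_m\text{ independent }\mathcal N(0,1).$$
The field $F$ is stationary, with unit variance and flat spectrum on $\mathbb B$. It is almost surely entire. Its restriction to a coordinate plane is the same model with $D=2$.

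Scans start at $-\infty$. On a scan line, monotone stretches with a change of at least $2\lambda$ have positive probability, so by ergodicity they occur arbitrarily far in the past. Each such stretch erases the initial state. The output is therefore well defined and stationary.

For $0<T\le1/2$ and $\sigma>0$, the measurements are
$$y_\theta[k]=z_\theta(Tk)+\eta_\theta[k],\qquad k\in\mathbb Z^D,$$
where the $\eta_\theta[k]\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $F$. We consider *one scan*, $\theta=e_1$, and for $D\ge2$ also *three scans*, $\theta\in\{e_1,\,e_1+e_2,\,e_1-e_2\}$. The encoder does not depend on $A$.

For a field $X$ and an observation $Y$, let
$$\mathsf e(X\mid Y)=T^{-D}\int_{[0,T)^D}\operatorname{mmse}(X(x)\mid Y)\,dx.$$
The least mean square error in estimating $f$, divided by $A^2$, is
$$\mathcal E(A,T)=\mathsf e(F\mid y)\in[0,1].$$

**Remark 1.** A decoder with access to the whole lattice need not be told $A$. By the ergodic theorem, the spatial mean of $e^{2\pi iy[k]/h}$ equals $e^{-2\pi^2(A^2+\sigma^2)/h^2}$. The finite-window decoders below are given $A$. They use it only to choose between two regimes and to rescale their output.

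## 3. Detecting the direction of travel

Let $s_\theta(x)=\operatorname{sign}\partial_\theta F(x)$. At large amplitude, local averaging removes both the noise and the sawtooth in (1), leaving $s\beta$.

**Proposition 1 (Detection of signs).** *Let $h<2\lambda$ and $\max(T,\lambda/A)\le\epsilon\le1$. Let $\hat s_\theta(x)$ be the sign of the mean of $y_\theta[k]$ over $Tk\in x+[0,\sqrt\epsilon)^D$. Then*
$$\mathbb P\big(\hat s_\theta(x)\ne s_\theta(x)\big)\le C\epsilon^{1/4}.$$

We use this with $\epsilon=T^{1/10}$. The remaining amplitudes are covered by phase averaging and unwrapping, in the manner of [5].

**Proposition 2 (Moderate amplitudes).** *If $\lambda\le A\le\lambda T^{-1/10}$, then $F(x)$ can be estimated with mean square error at most $CT^{1/60}$ from the samples within distance $CT^{-1/10}$ of $x$.*

Both propositions are proved in Section 6.1.

## 4. What the signs determine

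For $\zeta\in\mathbb C^2$, put $W(\zeta)=\exp(\pi|\operatorname{Im}\zeta_1|+\pi|\operatorname{Im}\zeta_2|)$. We identify $\mathbb C^1$ with $\mathbb C\times\{0\}$.

**Lemma 1 (No approximate common zeros).** *Let $D=2$ and $d\in\{1,2\}$. Let $\mathbf G$ be a vector of $d+1$ distinct partial derivatives of $F$, each of order at most two. For $L\ge2$, with probability at least $1-C/L$,*
$$|\mathbf G|\ge L^{-K}W,\qquad|\mathbf G|+|\nabla\mathbf G|\le L^KW\qquad\text{on }\{\zeta\in\mathbb C^d:|\zeta|\le3L\}.$$

**Proposition 3 (Uniqueness on the turning set).** *Let $D=2$ and $Z=\{x\in\mathbb R^2:\partial_1F(x)=0\}$. Almost surely the following holds. If $u\in L^2(\mathbb R^2)$ has spectrum in $(1-\delta)\mathbb B$ for some $\delta\in(0,1)$ and vanishes on $Z$, then $u=0$.*

The next standard fact connects finite-energy uniqueness to estimation.

**Lemma 2 (Conditioning on signs).** *Let $\mu$ be the law of $\xi$ conditioned on an event of positive probability that prescribes the signs of finitely many linear functionals. Then $\operatorname{Cov}_\mu(\xi)\preceq\mathrm{Id}$. Moreover, every law $\nu$ with $\mathrm{KL}(\nu\|\mu)<\infty$ satisfies*
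$$\|\mathbb E_\nu\xi-\mathbb E_\mu\xi\|_{\ell^2}^2\le2\,\mathrm{KL}(\nu\|\mu).$$

Let $\mathcal S$ be the completed $\sigma$-field generated by $s_{e_1}(x)$ for $x\in\mathbb Q^D$. By continuity of $\partial_1F$, it contains the sign at every fixed point, so it is translation invariant.

**Proposition 4 (The role of dimension).** *We have $\operatorname{mmse}(F(0)\mid\mathcal S)=0$ if $D\ge2$. If $D=1$, this quantity is a positive absolute constant $c_0$.*

The results of this section are proved in Section 6.2.

## 5. Input reconstruction

### 5.1 Recovery from one scan

**Theorem 1 (Amplitude-uniform recovery).** *Let $D\ge2$, $0<h<2\lambda$ and $\sigma>0$. With one scan,*
$$\lim_{T\to0}\ \sup_{A\ge\lambda}\mathcal E(A,T)=0.$$
*For each target accuracy and all sufficiently small $T$, that accuracy is attained at a point $x$ from a finite set of samples that does not depend on $A$.*

### 5.2 Recovery from three scans

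Three scans allow an explicit decoder. For $A\le\lambda T^{-1/10}$ it uses Proposition 2. For larger $A$ it uses the parameters
$$L=\big\lceil T^{-1/(40(K_2+2))}\big\rceil,\qquad\Delta=\frac{q}{100L^{K_2}},\qquad n=\Delta^{-3},\qquad\ell=\lceil L^{1/10}\rceil,$$
where the integers $1/q$ and $K_2$ are absolute constants fixed in the proof. To estimate $f(x)$, it proceeds as follows.

1. For $\nu\in\{-1,0,1\}$ and $t\in\Delta\mathbb Z\cap[-3L,3L]$, compute $\hat s_\nu(t)=\hat s_{e_1+\nu e_2}(x+te_1)$ with $\epsilon=T^{1/10}$.

2. Find real coefficients $u_m,v_m\in[-\log L,\log L]$, $|m|\le n$, such that $u=\sum u_m\operatorname{sinc}(\cdot-m)$ and $v=\sum v_m\operatorname{sinc}(\cdot-m)$ satisfy
$$\hat s_\nu(t)\,\big(u(t)+\nu v(t)\big)\ge-\Delta\quad\text{for all these }\nu,t,\tag{2}$$
$$\Big|\frac1\ell\sum_{m=1}^\ell\hat s_0(m)u_m-\sqrt{2\pi/3}\Big|\le\ell^{-1/4}.\tag{3}$$

3. Let $\hat F$ be $-\int_0^\ell(1-t/\ell)u(t)\,dt$, clipped to $[-\log L,\log L]$. If the constraints are infeasible, let $\hat F=0$. Output $\hat f(x)=A\hat F$.

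Step 2 is a linear feasibility problem of size polynomial in $1/T$. Steps 1 and 2 do not involve $A$.

**Theorem 2 (Polynomial accuracy).** *There is an absolute constant $\alpha>0$ with the following property. For $D\ge2$, $0<h<2\lambda$ and $\sigma>0$, the three-scan decoder satisfies*
$$\mathbb E|\hat f(x)-f(x)|^2\le CA^2T^\alpha\qquad\text{for all }x\in\mathbb R^D,\ A\ge\lambda,\ T\le1/2.$$

Theorems 1 and 2 are proved in Section 6.3.

### 5.3 Comparison with the ideal modulo and with one dimension

Let $S$ be the collection of exact signs $s_\theta(Tk)$ over all lattice points and all scans in use. For $h=2\lambda$, let $S$ be empty.

**Proposition 5 (Only the signs survive).** *For fixed $T$ and $\sigma>0$,*
$$\liminf_{A\to\infty}\mathcal E(A,T)\ge\mathsf e(F\mid S).$$

The decoder here may use the entire infinite lattice.

**Theorem 3 (Lower bounds).** *Fix $T\le1/2$ and $\sigma>0$, with one or three scans.*

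*(a) If $h=2\lambda$, then $\lim_{A\to\infty}\mathcal E(A,T)=1$ in every dimension.*

*(b) If $D=1$, then $\liminf_{A\to\infty}\mathcal E(A,T)\ge c_0$.*

*(c) In all cases, $\liminf_{A\to\infty}\mathcal E(A,T)\ge c\,T^{2D}/\log^2(1/T)$.*

The proofs are in Section 6.4. Together with Theorem 1, they give the following characterization.

**Corollary 1.** *In the model of Section 2, $\sup_{A\ge\lambda}\mathcal E(A,T)\to0$ as $T\to0$ if and only if $h<2\lambda$ and $D\ge2$.*

## 6. Proofs

### 6.1 Detection

**Proof of Proposition 1.** We may assume $\epsilon\le1/16$. Put $r=\sqrt\epsilon$, $g=\partial_\theta F$ and $s=s_\theta(x)$.

The variable $g(x)$ has a bounded density, and the supremum of $|\nabla g|$ on a fixed ball has finite mean. Outside an event of probability $C\epsilon^{1/4}$, we therefore have $sg\ge\epsilon^{1/4}$ within distance $(\sqrt D+2)r$ of $x$. For each sample point $Tk$ in the averaging cube, $f$ is then monotone along $Tk-[0,r]\theta$. It changes there by at least $Ar\epsilon^{1/4}\ge2\lambda$. Hence (1) holds at all these points with the same $s$.

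The mean of the noise has variance at most $C(T/r)^D\le C\epsilon^{1/2}$.

For either fixed sign, consider the mean of $w(f(Tk)\mp\lambda)$ and expand its second moment over pairs of sample points. A fraction at most $C\epsilon^{1/4}$ of the pairs are closer than $\epsilon^{3/4}$. For any other pair, one value of $f$ given the other is Gaussian with standard deviation at least $cA\epsilon^{3/4}\ge c\epsilon^{-1/4}$. Since $w$ has a bounded antiderivative, integration by parts bounds the conditional mean of the corresponding sawtooth by $C\epsilon^{1/4}$. The second moment is thus at most $C\epsilon^{1/4}$.

By Chebyshev's inequality, the noise and sawtooth means are both smaller than $\beta/2$ in modulus, except with probability $C\epsilon^{1/4}$. ∎

**Proof of Proposition 2.** Put $n'=\lceil T^{-1/5}\rceil$, $\ell'=\lceil T^{-1/10}\rceil$ and $x_j=x+(j/n')e_1$ for $0\le j\le n'\ell'$. Average $e^{2\pi iy[k]/h}$ over a cube of side $r=T^{1/3}$ at $x_j$. Because $z\equiv f\pmod h$, the result differs from
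$$e^{-2\pi^2\sigma^2/h^2}\,e^{2\pi if(x_j)/h}$$
by at most $C(A^2r^2+T/r)\le CT^{7/15}$ in mean square. A union bound gives every $f(x_j)$ modulo $h$ to within $CT^{1/20}$, except with probability $CT^{1/15}$.

The increments $f(x_{j+1})-f(x_j)$ are Gaussian with standard deviation at most $CT^{1/10}$. They are all smaller than $h/4$ in modulus, except with probability $CT$. Successive unwrapping then recovers the $f(x_j)$ to within $CT^{1/20}$, up to a common constant. We obtain
$$F(x)-\frac1{\ell'}\sum_{m=1}^{\ell'}F(x+me_1)$$
to within $CT^{1/20}$. The subtracted average has variance $1/\ell'$. Clipping the estimate at $\pm\log(1/T)$ gives the stated bound. ∎

### 6.2 Properties of the sign field

**Proof of Lemma 1.** Each derivative of $F$ of order at most three has second moment at most $CW(\zeta)^2$ at $\zeta$. By the mean value inequality on unit balls, the supremum of $W^{-2}(|\mathbf G|+|\nabla\mathbf G|)^2$ on our ball has expectation at most $CL^4$. Except with probability $C/L^2$, we thus have $|\mathbf G|+|\nabla\mathbf G|\le L^3W$. On this event, $\Phi=|\mathbf G|/W$ is $CL^3$-Lipschitz.

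Next we bound densities. At a real point, $\mathbf G$ has a bounded density in $\mathbb R^{d+1}$. Suppose that $\chi=\operatorname{Im}\zeta\ne0$. A real unit linear functional of $\mathbf G(\zeta)$ has the form $\operatorname{Re}\,p(\partial)F(\zeta)$, where $p$ has a unit coefficient vector. Its variance is
$$\frac1{16\pi^2}\int_{\mathbb B}\big|p(i\omega)e^{-\omega\cdot\chi}+\bar p(i\omega)e^{\omega\cdot\chi}\big|^2\,d\omega,\tag{4}$$
where $\bar p$ has the conjugate coefficients.

For large $|\chi|$, restrict the integral to a square of side $1/|\chi|$ at a corner of $\mathbb B$ that maximizes $\omega\cdot\chi$. There $e^{\omega\cdot\chi}\ge cW$ and $e^{-\omega\cdot\chi}\le C/W$. By scaling, $\bar p(i\omega)$ has $L^2$ norm at least $c|\chi|^{-3}$ on this square. So (4) is at least $c|\chi|^{-6}W^2$.

For bounded $\chi$, note that the functions $\omega^\gamma e^{\pm\omega\cdot\chi}$ with $|\gamma|\le2$ are linearly independent unless $\chi=0$. Their Gram determinant is real-analytic in $\chi$. By the Łojasiewicz inequality it is at least a constant times a power of $|\chi|$. The Gram entries are bounded, so the same is true of (4).

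Consequently, for some $K'$, the density of $\mathbf G(\zeta)/W(\zeta)$ in $\mathbb R^{2d+2}$ is at most $C\max(|\chi|,1/|\chi|)^{K'}$.

Let $\delta=L^{-12}$, and work on the Lipschitz event. If $\Phi\le\delta$ at a point with $|\chi|\le\delta$, then $\Phi\le CL^3\delta$ at a point of a fixed $\delta$-net of the real ball. This has probability at most
$$C(L/\delta)^d(L^3\delta)^{d+1}\le C/L.$$
On the region $|\chi|\ge\delta$, a $\delta'$-net bounds the probability that $\Phi\le\delta'$ somewhere by
$$C(L/\delta')^{2d}\,L^{12K'}(L^3\delta')^{2d+2}.$$
This is at most $C/L$ for $\delta'=L^{-K}$ with $K$ large. ∎

**Proof of Proposition 3.** Put $g=\partial_1F$. Apply Lemma 1 to $(g,\partial_1g,\partial_2g)$ along $L=2^j$. By Borel–Cantelli, there is almost surely a random $c_F>0$ such that
$$|g(\zeta)|+|\nabla g(\zeta)|\ge c_F(1+|\zeta|)^{-K}W(\zeta)\qquad\text{on }\mathbb C^2.\tag{5}$$
In particular, the complex zero set of $g$ is a smooth curve.

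The set $Z$ is nonempty, because the independent values $F(me_1)$ are not monotone in $m$. By (5), it contains an arc. Let $\Sigma$ be the connected component of the complex curve that contains this arc. Then $\Sigma$ is closed, and it is unbounded because $\mathbb C^2$ contains no compact curve. By the identity theorem, $u=0$ on $\Sigma$.

Suppose that $u\not\equiv0$. Multiply $u$ by a nonzero function whose Fourier transform is smooth and supported in $\delta\mathbb B$. The product, still called $u$, is nonzero and has a smooth Fourier transform supported in $\mathbb B$. Hence
$$|\partial^\gamma u(\zeta)|\le C_{u,\gamma,M}(1+|\zeta|)^{-M}W(\zeta)\qquad\text{for all }\gamma,M.$$

Let $k\ge1$ be the order of vanishing of $u$ along $\Sigma$. Then $v=u/g^k$ is holomorphic near $\Sigma$ and is not identically zero on it. On $\Sigma$ we have
$$\partial_j^ku=k!\,v\,(\partial_jg)^k,\qquad j=1,2.$$
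At each point choose the $j$ for which $|\partial_jg|$ is larger. By (5),
$$|v(\zeta)|=O\big((1+|\zeta|)^{kK-M}\,W(\zeta)^{1-k}\big)\qquad\text{on }\Sigma.$$
Taking $M>kK$ shows that $v\to0$ at infinity on $\Sigma$. The maximum principle gives $v=0$ on $\Sigma$, a contradiction. ∎

**Proof of Lemma 2.** By the Brascamp–Lieb inequality [15], a Gaussian with identity covariance and arbitrary mean, conditioned on a convex set, has covariance at most the identity. Since the constraints involve only a finite-dimensional projection of $\xi$, this applies to $\mu$ and to all its exponential tilts. Therefore
$$\log\mathbb E_\mu e^{\langle a,\xi-\mathbb E_\mu\xi\rangle}\le|a|^2/2$$
for finitely supported $a$. The variational formula for relative entropy gives
$$\langle a,\mathbb E_\nu\xi-\mathbb E_\mu\xi\rangle\le\mathrm{KL}(\nu\|\mu)+|a|^2/2.$$
Optimizing over $a$ proves the second claim. ∎

**Proof of Proposition 4 for $D\ge2$.** Restricting to a plane, we may take $D=2$. Let $\Gamma_{mm'}=\operatorname{Cov}(\xi_m,\xi_{m'}\mid\mathcal S)$. Lemma 2 and martingale convergence show that $\Gamma$ is an operator on $\ell^2(\mathbb Z^2)$ with $0\preceq\Gamma\preceq\mathrm{Id}$. Let
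$$P=\lim_{j\to\infty}\big(\mathrm{Id}-(\mathrm{Id}-\Gamma)^j\big)$$
be the projection onto the closure of its range. Both operators are equivariant under integer shifts.

For $a\in\ell^2$, write $u_a=\sum a_m\operatorname{sinc}(\cdot-m)$. If $a$ is column $m$ of $\Gamma$, then
$$\partial_1u_a(x)=\operatorname{Cov}(g(x),\xi_m\mid\mathcal S),\qquad g=\partial_1F.$$
This holds at rational $x$ by $L^2$ convergence. It then holds at all $x$, with the covariance taken under a regular conditional law, because both sides are continuous. Here we use that the local suprema of $|g|$ are square integrable.

By (5), $Z$ consists of the points all of whose neighborhoods contain rational points of both signs. Thus almost every path under the conditional law has the same set $Z$, and the covariance above vanishes on $Z$. By linearity and continuity, $\partial_1u_a=0$ on $Z$ for every $a$ in the range of $P$.

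Let $R$ be the Fourier projection onto $\mathbb B\setminus(1-\delta)\mathbb B$. If $a$ is in the range of $P$ and $Ra=0$, then Proposition 3 gives $\partial_1u_a=0$, so $a=0$. Hence $PRP$ has the same kernel as $P$, and
$$\mathrm{Id}-(\mathrm{Id}-PRP)^j\ \uparrow\ P\quad\text{strongly.}$$

For uniformly bounded equivariant operators, put $\operatorname{tr}M=\mathbb EM_{00}$. Stationarity gives
$$\operatorname{tr}(MM')=\sum_m\mathbb E\,M_{0m}M'_{m0}=\sum_m\mathbb E\,M_{-m,0}M'_{0,-m}=\operatorname{tr}(M'M).$$
So corresponding powers of $PRP$ and $RPR$ have equal traces. It follows that
$$\operatorname{tr}P=\lim_{j\to\infty}\operatorname{tr}\big(\mathrm{Id}-(\mathrm{Id}-RPR)^j\big)\le\operatorname{tr}R\le2\delta.$$
Since $\delta$ is arbitrary, $\operatorname{mmse}(F(0)\mid\mathcal S)=\operatorname{tr}\Gamma\le\operatorname{tr}P=0$. ∎

**Proof of Proposition 4 for $D=1$.** Suppose that $c_0=0$. By stationarity, $F$ is $\mathcal S$-measurable, and hence so is $g=F'$. For any $\delta>0$ there are then a finite set $E$ and a function $\Psi$ with
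$$\mathbb E|g(0)-\Psi(\operatorname{sign}g|_E)|^2<\delta^2.$$
We derive a contradiction by estimating volumes in a periodic model. The constants below do not depend on $\delta$.

Let $N$ be odd. Let $\mathcal T_N$ be the $N$-dimensional space of real trigonometric polynomials of period $N$ and degree less than $N/2$, with the norm of $L^2[0,N]$. Choose $p\in\mathcal T_N$ with independent centered Gaussian coefficients in the real orthonormal Fourier basis, with standard deviation $2\pi\max(j,1)/N$ at degree $j$. By Stirling's formula, the density of $p$ is at most $C^N$.

The process $p$ is stationary, and its covariance converges to that of $g$. Put $\Psi_p(t)=\Psi(\operatorname{sign}p|_{t+E})$. For large $N$,
$$\mathbb E\|p-\Psi_p\|^2\le\delta^2N.$$

Almost surely, the zeros $0<t_1<\dots<t_k<N$ of $p$ are simple. Define
$$p_i(t)=p(t)\,\frac\pi N\cot\frac{\pi(t-t_i)}N.$$
Then $p_i\in\mathcal T_N$, $p_i(t_i)=p'(t_i)$, and $p_i(t_j)=0$ for $j\ne i$. The Kac–Rice formula [16] gives
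$$\mathbb Ek=\big(\sqrt{3/5}+o(1)\big)N,\qquad\mathbb E\sum_i\|p_i\|^2\le CN\int_{\mathbb R}\frac{\min(1,t^2)}{t^2}\,dt\le CN.$$
The second bound uses $\mathbb E\big[|p'(0)|\,p(t)^2\mid p(0)=0\big]\le C\min(1,t^2)$.

By Markov's inequality, with probability at least $1/10$ we have simultaneously
$$k\le0.9N,\qquad\sum_i\|p_i\|^2\le C_1N,\qquad\|p-\Psi_p\|\le10\delta\sqrt N.\tag{6}$$

Fix $k$, and apply the coarea formula on the set (6) to the map $p\mapsto(t_1,\dots,t_k)$. Its differential sends $p_i$ to $-e_i$. By Hadamard's inequality, its Jacobian is at least $\prod_i\|p_i\|^{-1}\ge e^{-C_1N}$. Its image has volume at most $N^k/k!\le e^N$.

Each fiber lies in a subspace of dimension $N-k\ge N/10$. The zeros fix the sign pattern up to a global sign, so $\Psi_p$ takes at most two values on a fiber. The fiber therefore lies in two balls of radius $10\delta\sqrt N$, of total volume at most $2(C\delta)^{N-k}$.

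Summing over $k$ and using the density bound gives $1/10\le NC^N\delta^{N/10}$. This is false for small $\delta$ and large $N$. ∎

### 6.3 Recovery

**Proof of Theorem 1.** Fix $\delta>0$. By Proposition 4 and martingale convergence, there are a finite set $E$ and a bounded function $\Psi$ with
$$\mathbb E|F(0)-\Psi(s_{e_1}|_E)|^2\le\delta.$$
For $A\ge\lambda T^{-1/10}$, estimate $F(x)$ by $\Psi(\hat s_{e_1}|_{x+E})$, with $\epsilon=T^{1/10}$. By stationarity and Proposition 1, the mean square error is at most
$$2\delta+C|E|\,\|\Psi\|_\infty^2\,T^{1/40}.$$
Proposition 2 covers the remaining amplitudes. Let $T\to0$ and then $\delta\to0$. ∎

**Proof of Theorem 2.** By Proposition 2 we may assume $A\ge\lambda T^{-1/10}$. We may also assume that $L$ is large. Put
$$a(t)=\partial_1F(x+te_1),\qquad b(t)=\partial_2F(x+te_1),\qquad g_\nu=a+\nu b.$$
The processes $a$ and $b$ are independent. The plan is to show that $J=av-bu$ nearly vanishes for every feasible pair, and then that $(u,v)$ is nearly a constant multiple of $(a,b)$.

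*Step 1: the three scans change sign often enough.* Rice's formula gives zero density $\sqrt{3/5}$ for $g_0$, and $\sqrt{7/15}$ for each of $g_{\pm1}$. Their sum exceeds $2.14$, while the Nyquist density of $J$ is $2$.

Call the cell $[jq,(j+0.99)q]$ *active* if some $g_\nu$ has opposite signs at its endpoints. As $q\to0$, the probability of this for a given $\nu$ is asymptotic to $0.99q$ times its zero density. If it happens for two values of $\nu$, then $|a|+|b|\le Cq\sup(|a'|+|b'|)$ on the cell, an event of probability $o(q)$. We can therefore fix $q$, with $1/q$ an integer, so that a cell is active with probability greater than $2.11q$.

Activity is an open condition on four endpoint values. Its indicator thus has a fixed Lipschitz minorant with mean at least $2.1q$. The map from $\xi$ to all endpoint values is bounded on $\ell^2$, so the sum of $j$ consecutive minorants is $C\sqrt j$-Lipschitz in $\xi$. By Gaussian concentration, $j$ consecutive cells include at least $2.08qj$ active ones, except with probability $e^{-cj}$.

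Put $R=K_1\log L$ with $K_1$ large. A union bound gives, except with probability $C/L$,
$$\text{every interval in }[-3L,3L]\text{ of length }2r\ge R/50\text{ contains at least }4.1r\text{ active cells.}\tag{7}$$

*Step 2: the good event.* Outside an event of probability $CL^{-1/20}$, statement (7) and the following four statements hold.

(i) All the estimated signs are correct. There are at most $CL^{K_2+1}$ of them, and each is wrong with probability at most $CT^{1/40}$.

(ii) The conclusion of Lemma 1 holds for $\mathbf G=(a,b)$, and $\sup_{[0,\ell]}|a|\le L^{1/100}$.

(iii) The choice $u_m=a(m)$, $v_m=b(m)$ is feasible. On $[-3L,3L]$, the truncation errors of the two cardinal series have variance at most $C/n=C\Delta^3$. Gaussian tails therefore give (2) and the coefficient bounds. For (3), we have $\mathbb E|a(0)|=\sqrt{2\pi/3}$, and the Gaussian Poincaré inequality bounds the variance of $\ell^{-1}\sum_{m=1}^\ell|a(m)|$ by $C/\ell$.

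(iv) With $\Theta=|a|^2+|b|^2$, the mean of $W\Theta^{-1/2}$ on the circle $|\zeta|=L$ is at most $L^{0.55}$. Indeed, on this circle $a(\zeta)$ and $b(\zeta)$ each have a real or imaginary part of variance at least $cW^2/L$. They are independent, and the reciprocal norm of a planar Gaussian vector is integrable. So $\mathbb E\,W\Theta^{-1/2}\le C\sqrt L$, and Markov's inequality applies.

Work on this event, and let $(u,v)$ be any feasible pair. The coefficient bounds give
$$|u|+|v|+|u'|+|v'|\le C\log L\,\log n\cdot W\le L^{1/100}W.\tag{8}$$
Thus $|J|\le L^{K+1}W^2$ for $|\zeta|\le3L$.

*Step 3: $J$ is small.* In an active cell, some $g_\nu$ changes sign between adjacent grid points $t$ and $t+\Delta$. By (ii), (2) and (8),
$$|g_\nu(t)|\le2L^K\Delta,\qquad|u(t)+\nu v(t)|\le2L^{1/100}\Delta.$$
Since $J=g_\nu v-b(u+\nu v)$, we get $|J(t)|\le L^{K+1}\Delta$.

Fix $t_0\in[-2L,2L]$. Choose one such point in each active cell contained in $[t_0-R,t_0+R]$. These points, $j$ in number, are $q/100$-separated. On $|\zeta-t_0|\le R$, the Lagrange polynomial $\Pi$ that interpolates $J$ at them satisfies
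$$|\Pi|\le L^{K+1}\Delta\sum_{i=1}^j\frac{(200R/q)^{j-1}}{(i-1)!\,(j-i)!}\le L^{K+1}\Delta\,e^{400R/q}.$$
We will choose $K_2$ so that this is at most $1$.

Apply Jensen's formula to $J-\Pi$ on this disc. By (7), its zeros contribute at least $4.1\cdot0.99R>4.05R$. The mean of $\log W^2$ on the boundary circle is $4R$. Hence
$$|J(t_0)|\le2L^{K+1}e^{-R/20}+L^{K+1}\Delta\,e^{400R/q}.$$
For any prescribed $M$, choosing first $K_1$ and then $K_2$ makes this at most $L^{-M}$.

Now apply the two-constants theorem to $Je^{\pm2\pi i\zeta}$ on the upper and lower half-discs of radius $2L$. From any point with $|\zeta|\le L$, the diameter has harmonic measure bounded below by an absolute constant. For $M$ sufficiently large we obtain
$$|J(\zeta)|\le L^{-6K-2}\,W(\zeta)^2,\qquad|\zeta|\le L.\tag{9}$$

*Step 4: the factor of proportionality is nearly constant.* Define $\psi=(u\bar a+v\bar b)/\Theta$. Direct computation gives
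$$u-\psi a=-\frac{\bar bJ}\Theta,\qquad\bar\partial\psi=\frac{J\,\overline{(ab'-a'b)}}{\Theta^2}.$$
By (ii) and (9), $|\bar\partial\psi|\le L^{-2}$ on $|\zeta|\le L$, and $|u-\psi a|\le L^{-2}$ on its real diameter. By (iv) and (8), the mean of $|\psi|$ on the boundary circle is at most $L^{0.56}$. The Cauchy–Pompeiu formula now gives, for $0\le t\le\ell$,
$$|\psi(t)-\psi(0)|\le C\ell L^{-0.44}+CL^{-1}\le CL^{-1/3}.$$
Therefore
$$|u(t)-\psi(0)a(t)|\le CL^{-0.3}\qquad\text{on }[0,\ell].$$
Both $u$ and $a$ satisfy (3), so $\psi(0)=1+O(\ell^{-1/4})$.

*Step 5: integration.* Let $\bar F=\ell^{-1}\int_0^\ell F(x+te_1)\,dt$, which has variance at most $1/\ell$. Integration by parts shows that the unclipped output equals
$$\psi(0)\big(F(x)-\bar F\big)+O(L^{-1/5}).$$
The good event thus contributes at most $CL^{-1/20}$ to the mean square error. Because of the clipping, its complement contributes at most $CL^{-1/20}\log^2L$. The total is at most $CL^{-1/40}\le CT^\alpha$, with $\alpha=1/(1600(K_2+2))$. ∎

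### 6.4 Lower bounds

For $0<\delta<1/2$, write
$$F=\sqrt{1-\delta^2}\,G+\delta G',$$
where $G$ and $G'$ are independent copies of the field. Let $S'$ be defined from $G$ as $S$ is from $F$. A subscript $Q$ denotes restriction to a cube of $N$ lattice points. Corresponding signs differ with probability $\arcsin(\delta)/\pi$, so
$$H(S_Q\mid S'_Q)\le CN\delta\log(1/\delta).\tag{10}$$

Lemma 2 and the orthonormality of the sinc basis give, for any observation $Y$,
$$\int_{\mathbb R^D}\big[\operatorname{mmse}(G(x)\mid S'_Q)-\operatorname{mmse}(G(x)\mid S'_Q,Y)\big]\,dx\le2I(G;Y\mid S'_Q).\tag{11}$$
Indeed, the integrand is the mean square difference of the two conditional means. The inequality also holds with $S'_Q$ omitted.

**Proof of Proposition 5.** Fix $\tau>0$. Introduce the auxiliary observations
$$U^A[k]=AF(Tk)+\tau\gamma_k\pmod h,$$
with independent standard Gaussians $\gamma_k$. The information $I(F;U_Q^A)$ is subadditive in $Q$. Hence
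$$\iota(A)=\lim_{N\to\infty}I(F;U^A_Q)/N$$
exists. It is bounded by the capacity of the wrapped Gaussian channel, which is finite and independent of $A$.

Given $G$, its contribution can be subtracted modulo $h$. The chain rule therefore gives
$$I(F;U_Q^A)=I(G;U_Q^A)+I(F;U_Q^{\delta A}).$$
This identity holds for every $\delta\in(0,1)$, so $\iota$ is nondecreasing. Being bounded, it converges, and
$$\lim_{N\to\infty}I(G;U_Q^A)/N=\iota(A)-\iota(\delta A)\longrightarrow0\qquad(A\to\infty).\tag{12}$$

For each sample, put $\hat z=s\beta+w(U^A-s\lambda)$, where $s$ is the corresponding entry of $S$. For the ideal modulo take $s=1$. As $A\to\infty$, formula (1) holds at a given sample with probability tending to one, and $f(Tk)$ becomes uniform modulo $h$. Thus
$$\limsup_{A\to\infty}\mathbb E|z-\hat z|^2\le C\tau.$$
We have $y-\hat z=(z-\hat z)+\eta$, and $\hat z$ is a function of $(U^A,S)$. The Gaussian maximum entropy bound gives
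$$I(G;y_Q\mid U^A_Q,S_Q,S'_Q)\le\frac1{2\sigma^2}\sum\mathbb E|z-\hat z|^2,\tag{13}$$
where the sum runs over the samples in $Q$.

Since $S'_Q$ is a function of $G$, the chain rule yields
$$I(G;y_Q\mid S'_Q)\le I(G;U^A_Q)+H(S_Q\mid S'_Q)+I(G;y_Q\mid U_Q^A,S_Q,S'_Q).$$
Insert this in (11) with $Y=y_Q$. The integrand there is nonnegative, and it is at least
$$\operatorname{mmse}(G(x)\mid S')-\operatorname{mmse}(G(x)\mid y_Q).$$
Restrict the integral to the lattice cells of $Q$, divide by their volume $NT^D$, and let $Q$ grow. By stationarity and martingale convergence, the average of $\operatorname{mmse}(G(x)\mid y_Q)$ tends to $\mathsf e(G\mid y)$. Using (10), (12) and (13), we obtain
$$\liminf_{A\to\infty}\mathsf e(G\mid y)\ge\mathsf e(F\mid S)-CT^{-D}\big(\tau+\delta\log(1/\delta)\big).$$
Finally, $\mathbb E|F(x)-G(x)|^2\le2\delta^2$, so $|\mathsf e(F\mid y)-\mathsf e(G\mid y)|\le C\delta$. Let $\tau,\delta\to0$. ∎

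**Proof of Theorem 3.** By Proposition 5, it suffices to bound $\mathsf e(F\mid S)$ from below.

(a) Here $S$ is empty, so $\mathsf e(F\mid S)=1$.

(b) Here $S$ is $\mathcal S$-measurable, so Proposition 4 gives $\mathsf e(F\mid S)\ge c_0$.

(c) Apply the unconditioned form of (11) to $G'$, with the observation $(G,S_Q)$. We have
$$I(G';G,S_Q)=I(G';S_Q\mid G)\le H(S_Q\mid S'_Q).$$
Letting $Q$ grow and using (10) gives
$$1-\mathsf e(G'\mid G,S)\le CT^{-D}\delta\log(1/\delta).$$
The right side is at most $1/2$ for $\delta=cT^D/\log(1/T)$ with $c$ small. Hence
$$\mathsf e(F\mid S)\ge\mathsf e(F\mid G,S)=\delta^2\,\mathsf e(G'\mid G,S)\ge\delta^2/2.\qquad∎$$

## 7. Conclusion

Florescu and Bhandari [1] proposed combining hysteresis with multi-dimensional structure to withstand noise. For flat-spectrum Gaussian inputs, instantaneous folds and relative mean square error, we have shown that:

- the combination permits a sampling rate independent of the amplitude, at every fixed noise level;
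- removing either ingredient makes this impossible for every decoder;
- with three scans, linear programming achieves polynomial accuracy, and only the exponent can be improved.

The encoder itself may act line by line. The benefit of the second dimension is realized in the decoder.

Three questions are not settled here.

1. What is the optimal exponent in Theorem 2, and what is the corresponding rate for one scan?
2. Which non-Gaussian input models admit the same characterization?
3. How much of the amplitude range survives when folds take positive time, as in [7, 8]?
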